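# THE COST OF STATIONARITY FOR POLICIES WITHOUT MEMORY IN THE INFINITE-ARMED BERNOULLI BANDIT

Claude

*Autonomous unpublished manuscript*

We study how fast the average reward can approach its optimum when one stopping rule is applied in turn to infinitely many Bernoulli arms whose parameters are i.i.d. with a known distribution. For every distribution with a polynomial upper tail, we determine all attainable orders of expected regret. In the uniform case, regret $O(R(n))$, with $R$ nondecreasing, is attainable if and only if $\sum R(n)^{-2}<\infty$. Hence $\sqrt{n\log n}$ is out of reach, and every stationary policy is beaten by another by a factor tending to infinity. A second series test gives almost sure rates. For an arbitrary distribution, giving up memory costs at most a constant factor, and stationarity costs at most a factor $(\log n)^{1+o(1)}$. This exponent is sharp.

## 1. INTRODUCTION

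Suppose that a player faces an endless supply of Bernoulli arms, whose success probabilities are drawn independently from a known distribution. She tries the arms in order, never goes back, and decides when to leave the $i$th arm from the outcomes on that arm alone. Such a policy is *without memory*, and it is *stationary* if the stopping rule does not depend on $i$. Herschkorn, Peköz, and Ross [8] showed that a suitable stationary policy earns the largest possible long-run proportion of successes. We ask how quickly a stationary policy can do so, and whether one of them is the quickest.

A stationary rule cannot tell whether it is being used early or late, so it must provide for all horizons on every arm. We determine what this costs. For the uniform distribution on $[0,1]$, where the unrestricted optimal regret has order $\sqrt n$, a stationary policy can have expected regret $O(\sqrt{n\log n}\,(\log\log n)^\gamma)$ exactly when $\gamma>1/2$. It can satisfy the same bound almost surely exactly when $\gamma>1$. There is no quickest policy. For the uniform distribution on $[0,c]$ with $c<1$, the answer takes a different form: expected regret of order $\sqrt n\,\log n\,\sqrt{\log\log n}$ is attainable, and no smaller order is.

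Berry, Chen, Zame, Heath, and Shepp [2] began the study of regret in this problem. For the uniform distribution, they showed that the stationary policy that switches after a fixed total number of failures has regret of order $n/\log n$, whereas policies tuned to the horizon $n$ achieve order $\sqrt n$. Bonald and Proutière [3] showed that, if the failure probability has density asymptotic to $\alpha x^{\beta-1}$ at zero, the optimal regret is asymptotic to an explicit multiple of $n^{\beta/(1+\beta)}$. Chan and Hu [4] extended this to more general rewards. Wang, Audibert, and Munos [10] gave bounds, for policies with recall, that also cover $c<1$. Under geometric discounting, Banks and Sundaram [1] showed that recall is unnecessary. Peköz [9] studied average-reward optimality without memory for general nonnegative rewards.

The rate-optimal policies in this literature use either the horizon or the total number of pulls so far. We know of no earlier lower bound on regret that separates the whole class of stationary policies from unrestricted ones. Our main lower bound combines Wald's equation with Hardy's inequality, and it holds even if each parameter is revealed on arrival.

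Section 2 treats arbitrary distributions. Sections 3 and 4 together characterize the attainable expected regret for all polynomial tails, and Section 5 treats almost sure rates.

In what follows, $\theta$ is the parameter of a generic arm, $c$ is its essential supremum, and $F$ is the distribution function of the gap $\Delta\equiv c-\theta$. We assume $E\Delta>0$. The *loss* $L_n$ is the sum of the gaps over the first $n$ pulls. Thus $EL_n$, the *regret*, is $cn$ minus the expected number of successes. A *rule* is a possibly randomized stopping time $\tau\in\{1,2,\ldots,\infty\}$ for the outcomes of one arm, and $P_x$ denotes probability for an arm with gap $x$. A stationary policy generates i.i.d. pairs $(\Delta_i,\tau_i)$, which we regard as defined even for arms that are never reached. For a given rule, put

$$p_t=P\{\tau>t\},\qquad g_t=E[\Delta;\tau>t],$$

$$M(n)=\sum_{t=0}^{n-1}p_t=E[\tau\wedge n],\qquad \mu(n)=\sum_{t=0}^{n-1}g_t=E[\Delta(\tau\wedge n)],\qquad \rho(n)=\frac{n\mu(n)}{M(n)}.$$

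The functions $\mu(n)$, $n/M(n)$, and $\rho(n)$ are nondecreasing, and $\mu(n)\ge E\Delta$. The letter $R$ always denotes a positive nondecreasing function. We call $R$ *attainable* if some stationary policy has $EL_n=O(R(n))$. We write $a\lesssim b$ when $a/b$ is bounded uniformly in the running variables, and $a\asymp b$ when also $b\lesssim a$.

## 2. POLICIES FOR AN ARBITRARY DISTRIBUTION

Let $V(n)$ be the infimum of $EL_n$ over all policies, including those that know $n$, remember everything, and return to old arms. Clearly $V$ is nondecreasing, and restarting with fresh arms shows that $V(2n)\le2V(n)$.

**THEOREM 1:** *For every distribution of $\theta$, the following hold.*

(a) *Some policy without memory has $EL_n=O(V(n))$.*

(b) *If $w_0,w_1,\ldots$ are positive and sum to one, some stationary policy has $EL_n\le4V(n)/w_{\lceil\log_2n\rceil}$ for all $n$.*

**PROOF OF THEOREM 1:** We first relate $\rho$ to the regret and to $V$.

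**LEMMA 1:** *Under a stationary policy, the number $N_n$ of arms tried in the first $n$ pulls satisfies $n/M(n)\le EN_n\le2n/M(n)$. Moreover,*

$$EL_n\le2\rho(n)\qquad\text{and}\qquad\rho(n)\le EL_{2n}.$$

**PROOF OF LEMMA 1:** The sum $T=\sum_{i\le N_n}(\tau_i\wedge n)$ lies in $[n,2n]$, and $L_T=\sum_{i\le N_n}\Delta_i(\tau_i\wedge n)$. Wald's equation gives $ET=M(n)EN_n$ and $EL_T=\mu(n)EN_n$. ■

**LEMMA 2:** *For each $n$ there is a nonrandomized rule $\tau^{(n)}\le n$ with $\rho(n)\le V(n)$.*

**PROOF OF LEMMA 2:** We use the fair-charge argument of index theory (see Weber [11]). Let $\tau^{(n)}$ minimize $E[\Delta\tau]/E\tau$ among the finitely many nonrandomized rules bounded by $n$, and call the minimum $\lambda$. Take any policy, and let $T_i$ be the number of its first $n$ pulls that go to arm $i$. Given the other arms and the policy's randomization, $T_i$ is either identically zero or one of these rules. Therefore $E[\Delta_iT_i]\ge\lambda ET_i$. Summing over $i$ gives $EL_n\ge\lambda n$. ■

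We now prove (b). Let $\mu_k$ and $M_k$ be the expected loss and duration of one arm under $\tau^{(2^k)}$. On each arm, use $\tau^{(2^k)}$ with probability $\alpha w_k/\mu_k$, where $\alpha$ is the normalizing constant. The resulting rule has $\mu(n)\le\alpha$ for all $n$ and $M(2^k)\ge\alpha w_kM_k/\mu_k$. For $k=\lceil\log_2n\rceil$, we obtain

$$EL_n\le2\rho(2^k)\le2V(2^k)/w_k\le4V(n)/w_k.$$

For (a), suppose first that $V$ is bounded. By a diagonal argument, there is a rule $\tau$ such that, for each $m$, we have $\tau\wedge m=\tau^{(n)}\wedge m$ for some $n\ge m$. Monotonicity of $\rho$ shows that this rule has $\rho(m)\le\sup V$ for all $m$, which suffices.

Otherwise, let $n_j$ be the largest $n$ with $V(n)\le2^jV(1)$. In stage $j=0,1,\ldots$, apply $\tau^{(n_j)}$ to $\lceil8n_j/E\tau^{(n_j)}\rceil$ new arms. This policy is without memory, and stage $j$ has expected loss at most $9\cdot2^jV(1)$. The duration of the stage has mean $D\ge8n_j$ and variance at most $n_jD$, so it is less than $n_j$ with probability at most $1/4$. Given $n$, take the least $j$ with $n\le n_j$. Because the stages are independent,

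$$EL_n\le9V(1)\Big(\sum_{i\le j}2^i+\sum_{i>j}2^i4^{j-i}\Big)\le27\cdot2^jV(1)\le54V(n).\qquad■$$

Taking $w_k\propto1/((k+2)\log^2(k+2))$ shows that stationarity never costs more than a factor of order $\log n\,(\log\log n)^2$.

## 3. A SERIES TEST FOR STATIONARY POLICIES

For the rest of the article we assume that, for some $\beta>0$,

$$F(x)\asymp x^\beta\qquad(0<x\le1),$$

and we set $q=1+1/\beta$.

**THEOREM 2:** *Suppose that $c=1$ or $\beta>1$. Then $R$ is attainable if and only if*

$$\sum_nR(n)^{-q}<\infty.$$

*In that case it is attained by a nonrandomized rule.*

**PROOF OF THEOREM 2:** We begin with necessity. Choose $\kappa\ge1$ with $F(x)\le\kappa x^\beta$ for all $x\ge0$. If an event $H$ satisfies $P(H\mid\Delta)\le\sigma$, then $P\{H,\Delta\le x\}\le\sigma\kappa x^\beta$. Hence

$$P\Big\{H,\ \Delta>\Big(\frac{P(H)}{2\kappa\sigma}\Big)^{1/\beta}\Big\}\ge\frac{P(H)}2,\qquad\text{and so}\qquad P(H)^q\lesssim\sigma^{1/\beta}E[\Delta;H].\tag{1}$$

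In particular, $p_t^q\lesssim g_t$.

**LEMMA 3:** *Let $\gamma_t\ge0$, with $\gamma_0>0$, and put $\Gamma(n)=\sum_{t<n}\gamma_t$. If $a_t\ge0$ and $a_t^q\le B\gamma_t$ for all $t\ge N$, then*

$$\sum_{n>N}\Big(\frac1{n\Gamma(n)}\sum_{t=N}^{n-1}a_t\Big)^q\le(1+\beta)^{q+1}B\,\Gamma(N+1)^{-1/\beta}.$$

**PROOF OF LEMMA 3:** Hardy's inequality [7, Theorem 326] states that, for nonnegative $z_n$,

$$\sum_n\Big(\frac{z_1+\cdots+z_n}n\Big)^q\le\Big(\frac q{q-1}\Big)^q\sum_nz_n^q.$$

Take $z_{t+1}=a_t/\Gamma(t+1)$ for $t\ge N$, and zero otherwise. Because $\Gamma$ is nondecreasing, the sum in the lemma is at most $(1+\beta)^qB$ times

$$\sum_{t\ge N}\frac{\gamma_t}{\Gamma(t+1)^q}\le\Gamma(N+1)^{1-q}+\int_{\Gamma(N+1)}^\infty u^{-q}\,du=(1+\beta)\Gamma(N+1)^{-1/\beta}.\qquad■$$

With $N=0$, $a_t=p_t$, and $\gamma_t=g_t$, the lemma shows that *every* rule has $\sum\rho(n)^{-q}<\infty$. If the rule attains $R$, then $\rho(n)\lesssim R(2n)$ by Lemma 1. Necessity follows because $R$ is monotone.

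For sufficiency, divide the pulls of an arm into blocks $j=0,1,\ldots$, where block $j$ has $2^j$ pulls. The arm *passes* block $j$ if its proportion of successes in that block is at least $c-d_j$. It is discarded at the end of the first block that it fails. Let $\pi_j(x)$ be the probability that an arm with gap $x$ passes block $j$ when that block is played.

Suppose that either $2^jd_j^2\ge1/2$, or $c=1$ and $2^jd_j\ge1$. Then $\pi_j(x)\le e^{-x/(8d_j)}$ for $x\ge2d_j$. In the first case this follows from Hoeffding's bound $\exp(-2^jx^2/2)$, and in the second from the Chernoff bound $\exp(-2^jx/8)$. Splitting the range of $\Delta$ into intervals of length $d_j$ gives

$$E[\Delta\pi_j(\Delta)]\lesssim d_j^{1+\beta}.\tag{2}$$

**LEMMA 4:** *Let $1\ge\varepsilon_0\ge\varepsilon_1\ge\cdots>0$ and $d_j=2\varepsilon_j+s_j$, where*

$$s_j=2^{1-j}\log(j+2)\ \text{ if }c=1,\qquad s_j=\big(2^{-j}\log(j+2)\big)^{1/2}\ \text{ if }c<1.$$

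*For any $c$ and $\beta$, the block rule satisfies*

$$P\{\tau>2^{j+1}\}\gtrsim\varepsilon_j^\beta,\qquad\mu(2^{j+1})\lesssim\sum_{i\le j}2^i\big(\varepsilon_i^{1+\beta}+s_i^{1+\beta}\big).$$

**PROOF OF LEMMA 4:** An arm with gap $x\le\varepsilon_j$ fails block $i\le j$ with probability at most $(i+2)^{-2}$. For $c<1$ this is Hoeffding's inequality. For $c=1$, apply Markov's inequality to $e^X$, where the number $X$ of failures in the block satisfies $E_xe^X\le\exp(2^{i+1}x)$. Such an arm passes blocks $0,\ldots,j$ with probability at least $\prod_{i\ge0}(1-(i+2)^{-2})=1/2$, which gives the first bound.

The first $2^{j+1}$ pulls lie in blocks $0,\ldots,j+1$, and the expected loss in block $i+1$ is at most $2^{i+1}E[\Delta\pi_i(\Delta)]$. Thus (2) gives the second bound. ■

To finish the proof of Theorem 2, observe that Lemma 1 implies

$$EL_n\le\frac{2\mu(2^{j+1})}{P\{\tau>2^{j+1}\}}\qquad(2^j\le n\le2^{j+1}).\tag{3}$$

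Rescale $R$ so that $R\ge1$, and take $\varepsilon_j=R(2^j)^{-1/\beta}$. Then $\sum2^j\varepsilon_j^{1+\beta}<\infty$ by Cauchy condensation. Also $\sum2^js_j^{1+\beta}<\infty$, because $c=1$ or $\beta>1$. Hence $\mu$ is bounded, and (3) gives $EL_n\lesssim R(2^j)\le R(n)$. ■

**COROLLARY:** *Suppose that $c=1$ or $\beta>1$. For every stationary policy there is another, with loss $L_n'$, such that $EL_n'/EL_n\to0$.*

**PROOF:** The sequence $u_n=(EL_n)^{-q}$ is nonincreasing and summable, so $nu_n\to0$. Choose $n_k$ with $\sum_nu_{\max(n,n_k)}\le2^{-k}$, and put $u_n'=\sum_{k\ge1}u_{\max(n,n_k)}$. Then $u'$ is nonincreasing and summable, and $u_n'/u_n\to\infty$. Apply Theorem 2 to $R(n)=(u_n')^{-1/q}$. ■

When $c=1$ and $F(x)=x^\beta$, we have $V(n)\asymp n^{1/q}$ by [3]. Theorem 2 shows that $V(n)(\log n)^{\beta/(1+\beta)}$ is not attainable. Because $\beta$ may be arbitrarily large, the power of $\log n$ obtained from Theorem 1(b) cannot be lowered.

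We can also locate the policies of [8] that switch after $k$ consecutive failures. For $c=1$, they satisfy $E_x\tau\le kx^{-k}$ and $P_x\{\tau\le t\}\le tx^k$, so $E_x[\tau\wedge n]\asymp\min(x^{-k},n)$. Under the uniform distribution, Lemma 1 then gives regret of order $n/\log n$ for $k=1$, $\sqrt n\log n$ for $k=2$, and $n^{1-1/k}$ for $k\ge3$. Thus $k=2$ is much the best of these policies, and Theorem 2 improves on it by a factor of almost $\sqrt{\log n}$.

## 4. STATIONARY POLICIES WHEN TESTING IS COSTLY

In the remaining case, $c<1$ and $\beta\le1$, nearly optimal arms are plentiful and their outcomes are noisy. The loss incurred in telling them apart changes the criterion.

**THEOREM 3:** *Suppose that $c<1$.*

(a) *If $\beta<1$, then $R$ is attainable if and only if $\sqrt n=O(R(n))$.*

(b) *If $\beta=1$, then $R$ is attainable if and only if*

$$\sum_{n\ge N}R(n)^{-2}=O\Big(\frac1{\log N\,\log\log N}\Big).$$

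*Nonrandomized rules suffice in both cases.*

**PROOF OF THEOREM 3:** For $x,y\in[0,c/2]$, the likelihood ratio of $P_y$ to $P_x$ for one outcome $X\in\{0,1\}$ is

$$1+(x-y)\frac{X-\theta_x}{\theta_x(1-\theta_x)},\qquad\theta_x=c-x.\tag{4}$$

Here $1/(\theta_x(1-\theta_x))\le C_0\equiv2/(c(1-c))$.

*Necessity in* (a). Let $\Lambda_t$ be the likelihood ratio for $t$ pulls, and let $W_t$ be the number of successes minus $t\theta_x$. For a constant $C$ depending only on $c$,

$$\log\Lambda_t\ge-C|x-y||W_t|-C(x-y)^2t.$$

Fix $n$ and put $M_x=E_x[\tau\wedge n]=\sum_{t<n}P_x\{\tau>t\}$. Optional stopping gives

$$\sum_{t<n}E_x[W_t^2;\tau>t]\le\sum_{t<n}E_xW_{\tau\wedge t}^2\le nM_x.$$

Apply Jensen's inequality under the probability measure $1_{\{\tau>t\}}P_x(d\omega)/M_x$ on pairs $(t,\omega)$ with $t<n$. We get

$$M_y=\sum_{t<n}E_x[\Lambda_t;\tau>t]\ge M_x\exp\big(-C|x-y|\sqrt n-C(x-y)^2n\big).$$

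Choose $D$ so that $F(Dh)\ge2F(h)$ for all small $h$, and take $h=n^{-1/2}$ with $n$ large. Then $M_x\lesssim M_y$ whenever $x\le h<y\le Dh$. Consequently,

$$M(n)\lesssim E[\tau\wedge n;\Delta>h]\le\sqrt n\,\mu(n).$$

Thus $\rho(n)\gtrsim\sqrt n$, and Lemma 1 applies.

*Sufficiency in* (a). Use the block rule with $d_j=a2^{-j/2}$, where $a\ge1$ is so large that $(1-e^{-2a^2})2^{(1-\beta)/2}>1$. Put $\sigma_j=\prod_{i\le j}\pi_i(0)$. Hoeffding's inequality gives $\pi_i(0)\ge1-e^{-2a^2}$, so the sequence $\sigma_j2^{(1-\beta)j/2}$ grows at each step by a factor bounded away from one. Because each $\pi_i$ is nonincreasing in the gap, (2) yields

$$\mu(2^{j+1})\lesssim\sum_{i\le j}\sigma_i2^{(1-\beta)i/2}\lesssim\sigma_j2^{(1-\beta)j/2}.$$

By Pinsker's inequality, $\pi_i(0)-\pi_i(x)\lesssim x2^{i/2}$ for $x\le c/2$. Hence $\prod_{i\le j}\pi_i(x)\ge\sigma_j/2$ whenever $x$ is at most a small constant times $2^{-j/2}$. Therefore $P\{\tau>2^{j+1}\}\gtrsim\sigma_j2^{-\beta j/2}$, and (3) gives $EL_n\lesssim\sqrt n$.

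*Necessity in* (b). Write $A(N)=\log N\,\log\log N$. The next lemma says that a rule that keeps very good arms must spend heavily on slightly worse ones. Its iterated logarithm has the same origin as that in Farrell's bound [5] for sequential tests.

**LEMMA 5:** *If $c<1$ and $\beta=1$, there is a constant $C$ such that every rule satisfies*

$$A(N)P_x\{\tau>N\}\le C\mu(N)\qquad\big(N\ge3,\ 0\le x\le\min(c,N^{-1/4})\big).$$

**PROOF OF LEMMA 5:** We use induction on $N$. Any bounded range of $N$ is covered by $\mu(N)\ge E\Delta$. Let $N$ be large and put $N'=\lfloor N^{1/8}\rfloor$, so that $A(N)\le16A(N')$. If $P_x\{\tau>N'\}\ge16P_x\{\tau>N\}$, the assertion for $N'$ implies that for $N$ with the same constant. We may therefore assume that

$$P_x\{\tau>N'\}<16P_x\{\tau>N\},\tag{5}$$

and in this case we argue directly.

Put $I=(N^{-1/4},N^{-1/8}]$ and $\ell=(\log\log N)/(2C_0)$. For $y\in I$, let $t(y)=N'+\lfloor\ell/y^2\rfloor$, so that $\ell/y^2\le t(y)\le N$. Let $\Lambda^y$ be the likelihood ratio of $P_y$ to $P_x$ for pulls $N'+1,\ldots,t(y)$. By (4), the ratio for the first $N'$ pulls is at least $(1-C_0N^{-1/8})^{N'}\gtrsim1$. Hence

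$$\mu(N)\ge\int_Iy\,t(y)P_y\{\tau>t(y)\}\,dF(y)\gtrsim\ell\,E_x[Z;\tau>N],\qquad Z\equiv\int_I\frac{\Lambda^y}y\,dF(y).\tag{6}$$

Integration by parts gives $E_xZ=\int_Iy^{-1}dF(y)\asymp\log N$. For $y\le z$ in $I$, (4) and convexity of the exponential give

$$\operatorname{Cov}_x(\Lambda^y,\Lambda^z)\le(1+C_0yz)^{\ell/z^2}-1\le e^{C_0\ell y/z}-1\le\frac yz\sqrt{\log N}.$$

Therefore

$$\operatorname{Var}_xZ\le2\sqrt{\log N}\int_I\frac{F(z)}{z^2}\,dF(z)\lesssim(\log N)^{3/2},$$

and $P_x\{Z<E_xZ/2\}\le1/32$ for large $N$. Now $Z$ is independent of $\{\tau>N'\}$, so (5) implies

$$P_x\{Z\ge E_xZ/2,\ \tau>N\}\ge P_x\{\tau>N\}-\tfrac1{32}P_x\{\tau>N'\}\ge\tfrac12P_x\{\tau>N\}.$$

Substitution in (6) completes the induction. ■

Fix $N$, and for $t\ge N$ let $a_t=P\{\tau>t,\ \Delta\le N^{-1/4}\}$. Lemma 5 and (1) give $a_t^2\lesssim g_t\,\mu(N)/A(N)$. For $n>N$ we also have $M(n)\le N+N^{1/4}\mu(n)+\sum_{t=N}^{n-1}a_t$, whence

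$$\frac1{\rho(n)}\lesssim\frac Nn+\frac1{n\mu(n)}\sum_{t=N}^{n-1}a_t.$$

Lemma 3 now yields

$$\sum_{n>N^3}\rho(n)^{-2}\lesssim\frac1N+\frac{\mu(N)}{A(N)\mu(N+1)}\lesssim\frac1{A(N)}.$$

Because $A(N^3)\asymp A(N)$ and $\rho(n)\lesssim R(2n)$, the stated condition is necessary.

*Sufficiency in* (b). Put $A_k=(k+2)\log(k+2)$ and $b_k=2^kR(2^k)^{-2}$. The hypothesis gives $\sum_{i\ge k}b_i\lesssim1/A_k$. The indices with $2^r\le k+2<2^{r+1}$ therefore contribute $O(r2^r)$ to $\sum A_k^2b_k$, and so $\sum_{k\le j}A_k^2b_k\lesssim A_j$.

Let $\varepsilon_j=\sup_{k\ge j}A_k/R(2^k)$. These numbers are bounded, and after rescaling $R$ they are at most one. Since $\varepsilon_i^2\le\sum_{k\ge i}2^{-k}A_k^2b_k$,

$$\sum_{i\le j}2^i\varepsilon_i^2\lesssim\sum_{k\le j}A_k^2b_k+\sum_{k>j}2^{j-k}A_k\lesssim A_j.$$

Also $\sum_{i\le j}2^is_i^2\le A_j$. Lemma 4 gives $\mu(2^{j+1})\lesssim A_j$ and $P\{\tau>2^{j+1}\}\gtrsim A_j/R(2^j)$. By (3), $R$ is attained. ■

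The function $R(n)=\sqrt n\,\log n\,\sqrt{\log\log n}$ satisfies the condition in (b), and no function of smaller order does. Thus, among distributions with polynomial tails, the conclusion of the corollary holds precisely when $c=1$ or $\beta>1$.

## 5. ALMOST SURE RATES

The optimality criterion of [8] concerns almost every sample path. A pathwise rate must also withstand the occasional long stretches in which no good arm turns up. This brings in an iterated logarithm, as it does for the lower functions of increasing random walks studied by Fristedt and Pruitt [6].

**THEOREM 4:** *Suppose that $c=1$ or $\beta>1$, and that $R(n)/n^{1/q}$ is nondecreasing. Some stationary policy has $L_n=O(R(n))$ almost surely if and only if*

$$\sum_{n\ge3}\frac{(\log\log n)^{1/\beta}}{R(n)^q}<\infty.\tag{7}$$

**PROOF OF THEOREM 4:** Assume (7). Put $\ell_j=\lceil\log(j+2)\rceil$ and $n_j=2^j\ell_j$, so that $2n_j\le n_{j+1}\le4n_j$. Define $\varepsilon_j$ by $\varepsilon_j^\beta=\sup_{k\ge j}\ell_k/R(n_k)$. Then

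$$\sum_j2^j\varepsilon_j^{1+\beta}\le2\sum_kn_k\ell_k^{1/\beta}R(n_k)^{-q}<\infty.$$

After rescaling $R$, Lemma 4 provides a rule with $E[\Delta\tau]<\infty$ and $P\{\tau>2^{j+1}\}\gtrsim\ell_j/R(n_j)$.

For a large constant $C$, the number of arms with $\tau_i>2^{j+1}$ among the first $\lceil CR(n_j)\rceil$ is binomial with mean at least $16\ell_j$. It is below $8\ell_j$ with probability at most $e^{-2\ell_j}$, which is summable. Almost surely, then, these arms account for all of the first $n_{j+1}$ pulls once $j$ is large. Their total loss is $O(R(n_j))$ by the strong law. This proves sufficiency.

Conversely, suppose that a stationary policy has $L_n=O(R(n))$ almost surely. Expected losses may be dominated by rare events, so we replace $\rho$ by a quantity that depends only on the law of $\tau$. Put

$$m(u)=\frac u{M(u)},\qquad r(u)=m(u)\sum_{t<u}p_t^q.$$

Both functions are nondecreasing, $m(1)=1$, and $m(2u)\le2m(u)$. Lemma 3 with $a_t=p_t$ and $\gamma_t=p_t^q$, followed by condensation, gives the first of the following relations. Jensen's inequality gives the second:

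$$\sum_k2^kr(2^k)^{-q}<\infty,\qquad r(u)\ge u\,m(u)^{-1/\beta}.\tag{8}$$

A *round of size $u$* starts with a fresh arm and consists of the arms tried in the next $u$ pulls, each played until it is discarded. Successive rounds of prescribed sizes are independent. For $v\ge u$, a round can last more than $2v$ pulls only if one of its arms lasts more than $v$. By Wald's equation and Lemma 1,

$$P\{\text{a round of size }u\text{ lasts more than }2v\}\le p_v\,EN_u\le2m(u)/m(v).\tag{9}$$

**LEMMA 6:** *There is a $\delta>0$ such that, for every $u$, a round of size $u$ has probability at least $2\delta$ of losing at least $\delta r(u)$ within its first $2u$ pulls.*

**PROOF OF LEMMA 6:** Let

$$Y_i=\sum_{t<u}1_{\{\tau_i>t\}}\min(\Delta_i,p_t^{1/\beta}),\qquad Z=\sum_{i\le N_u}Y_i.$$

The loss in question is at least $Z$. By (1), $EY_i\gtrsim\sum_{t<u}p_t^q$, so Wald's equation gives $EZ\gtrsim r(u)$. The sequences $p_t$ and $p_t^{1/\beta}$ are both nonincreasing, so Chebyshev's sum inequality gives $Y_i\le\sum_{t<u}p_t^{1/\beta}\le r(u)$.

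Given the first $i$ arms, the remaining arms of the round are contained in a new round of size $u$. They therefore contribute at most $EZ$ in conditional expectation. It follows that $EZ^2\le2EZ\,(r(u)+EZ)\lesssim(EZ)^2$, and the Paley–Zygmund inequality applies. ■

Continuing with Theorem 4, rescale $R$ so that the event $G=\{L_n\le R(n)\text{ for all }n\}$ has probability greater than $1-\delta$. Lemma 6 then forces $\delta r(u)\le R(2u)$ for every $u$.

The function $\varphi(n)=nR(n)^{-q}$ is nonincreasing. Grouping the terms of (7) with $2^J<n\le2^{2J}$, we see that it suffices to prove

$$\sum_{J=2,4,8,\ldots}J(\log J)^{1/\beta}\varphi(2^J)<\infty.\tag{10}$$

The terms with $\varphi(2^J)<J^{-2}$ have a finite sum. Consider, then, a large $J$ with $\varphi(2^J)\ge J^{-2}$.

We first find many sizes at which rounds tend to end promptly. For $u=2^{J/2}$ we have $\delta r(u)\le R(2u)\le(2uJ^2)^{1/q}$. By (8),

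$$\log_2m(2^{J/2})\ge\frac J{2q}-O(\log J)\ge\frac J{3q}.$$

For integers $1\le s\le J/(3q)$, let $k(s)$ be the least $k$ with $m(2^k)\ge2^s$, and put $u_s=2^{k(s)}$. Then $2^s\le m(u_s)<2^{s+1}$, the $k(s)$ are strictly increasing, and $s\le k(s)\le J/2$.

Fix an integer $b$ with $2^{2-b}\le\delta$, and let $Q=2^{\lceil10qb\rceil}$. The interval $[J/(8q),J/(4q)]$ contains at least $J/(10q)$ integers $s$, and over these the sum of $k(s+b)-k(s)$ is at most $bJ/2$. Hence at least $J/(20q)$ of them satisfy $u_{s+b}\le Qu_s$. Call these values of $s$ *regular*.

Say that a round of size $u_s$ is *costly* if it lasts at most $2Qu_s$ pulls and loses at least $\delta r(u_s)$. When $s$ is regular, (9) and Lemma 6 show that this has probability at least $\delta$.

Let $\ell$ be the largest integer with $\delta^\ell\ge J^{-1/4}$, so that $\ell\asymp\log J$. We claim that, for large $J$, at least half of the regular $s$ satisfy

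$$\delta\ell\,r(u_s)\le R(4Q\ell u_s).\tag{11}$$

If not, we can choose regular values $s_1<\cdots<s_w$ that violate (11), with consecutive differences at least $\sqrt J$ and with $w\gtrsim\sqrt J$. Divide the sequence of arms into a group of $\ell$ rounds of size $u_{s_1}$, then a group of $\ell$ rounds of size $u_{s_2}$, and so on. With probability at least $1-(1-J^{-1/4})^w$, some group consists entirely of costly rounds. By (9), with probability at least $1-\ell J2^{2-\sqrt J}$, every round in every group $i<w$ lasts at most $2u_{s_{i+1}}$ pulls.

Suppose that both events occur, and that group $i$ is entirely costly. The $u_s$ are distinct powers of two, so the earlier groups last at most $4\ell u_{s_i}$ pulls in all. Group $i$ therefore ends by pull $4Q\ell u_{s_i}$. Its loss exceeds $R(4Q\ell u_{s_i})$, so $G$ fails. Both probabilities tend to one as $J$ grows, which contradicts $P(G)>1-\delta$. This proves the claim.

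For large $J$ we have $4Q\ell u_s\le2^J$. Thus (11) implies

$$\varphi(2^J)\le\varphi(4Q\ell u_s)\lesssim\ell^{-1/\beta}u_s\,r(u_s)^{-q}.$$

Summing over at least $J/(40q)$ regular values of $s$ gives

$$J(\log J)^{1/\beta}\varphi(2^J)\lesssim\sum_{J/(8q)\le k\le J/2}2^kr(2^k)^{-q}.$$

As $J$ runs through the powers of two, each $k$ occurs in a bounded number of these sums. Hence (10) follows from (8). ■

Theorem 4 also describes the observed average reward. If $S_n$ is the number of successes in $n$ pulls, then $cn-S_n-L_n$ is a martingale with bounded increments. For $c=1$, its predictable variation is at most $L_n$, so it is almost surely $o(L_n)+O(1)$. For $\beta>1$, it is almost surely $O(\sqrt{n\log n})=o(R(n))$. Under the hypotheses of the theorem, therefore, (7) is necessary and sufficient for some stationary policy to satisfy $S_n/n=c+O(R(n)/n)$ almost surely. We have not determined the almost sure rates for the distributions of Section 4.
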